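# SHARP ASYMPTOTICS OF THE BAYES STOPPING REGION FOR THE FINITE-HORIZON ONE-ARMED-BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

In the one-armed-bandit problem, the Bayes policy abandons the unknown experiment when the number of remaining trials is below a critical horizon that depends on the posterior. For one-parameter exponential families, Burnetas and Katehakis found the leading term of the logarithm of this horizon. We determine the horizon itself, up to a factor that tends to one. The result needs no parametric form and holds for arbitrary priors on compact models. For exponential families it gives an explicit boundary that remains valid as the sample mean approaches the known mean. For smooth densities we obtain an asymptotic expansion of the boundary to every order.

## 1. INTRODUCTION

A finite number of trials is to be divided between an experiment $E_1$ with known mean $\mu_1$ and an experiment $E_2$ whose distribution is unknown. Each posterior distribution has a *critical horizon* $n^*$. With $n$ trials remaining, the Bayes policy uses $E_2$ if $n\ge n^*$, and otherwise moves permanently to $E_1$. Suppose that $k$ outcomes of $E_2$, from a one-parameter exponential family, have average $y<\mu_1$. Let $kI(y)$ be the maximized log-likelihood ratio against the distribution with mean $\mu_1$. The main theorem of Burnetas and Katehakis [5, Thm. 4.2] approximates the stopping region by $kI(y)>\log n$. Its proof gives, for fixed $y$,

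$$\log n^*(k,y)=kI(y)\,(1+o(1)). \tag{1.1}$$

We improve (1.1) in accuracy, in range, and in generality. Section 2 describes the model, and Section 3 gives the optimality equations and an inequality for stopping times. In Section 4, we prove a nonasymptotic form of

$$n^*\sim \frac{c_2}{c_1L(F,G)}. \tag{1.2}$$

Here $c_i$ is the posterior expected loss of one trial of $E_i$. The laws $F$ and $G$ are those near which the losses $c_2$ and $c_1$ are concentrated, and $L$ is given by an explicit series. For exponential families and the usual regret, we deduce

$$\log n^*(k,y)=kI(y)+\tfrac32\log k+a_0(y)+o(1), \tag{1.3}$$

with $a_0$ explicit. This holds uniformly as $kI(y)\to\infty$, even when $y\uparrow\mu_1$, where (1.1) can fail. For smooth densities, we then expand the remainder in (1.3) in powers of $1/k$ to every order. Section 5 proves (1.2) for arbitrary priors on compact, possibly nonparametric, models.

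Chernoff and Ray [7] and Chang and Lai [6] expanded the boundaries of related stopping problems for the Wiener process. Lai [12] used boundaries of order $\log(n/k)$ to attain the optimal Bayes risk to first order. For normal outcomes and priors, Lattimore [14] bounded the finite-horizon index; for a fixed posterior variance, his bounds locate $n^*$ within constant factors. Russo [18] related the discounted normal index to a posterior quantile. These results do not give the constant $a_0$ of the discrete-time problem or the terms after it.

The closest precedent for (1.2) is in sequential testing. Lorden [16] introduced the numbers $L$ and showed that thresholds built from them give nearly optimal tests among finitely many distributions. His extension to separated hypotheses in exponential families is described in [1]. The infinite-horizon limit of our Proposition 3.2 is essentially his characterization of $L$. Enclosing the stopping region between two simpler regions is the method of Schwarz [19] and of [5]. The latter also contains the Laplace approximations of $c_1$ and $c_2$ for fixed $y$. Our induction on the order of the expansion is suggested by the quadratic convergence of policy iteration (Puterman and Brumelle [17]).

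For background, see Bradt, Johnson, and Karlin [3], Berry and Fristedt [2], Lai and Robbins [13], and Kaufmann [11].

## 2. THE MODEL

Given $\theta\in\Theta$, the future outcomes $X_1,X_2,\dots$ of $E_2$ are i.i.d. with law $F_\theta$ and mean $\mu(\theta)$. They have a strictly positive, jointly measurable density $f(x|\theta)$ with respect to a $\sigma$-finite measure $\nu$. Put $S_t=X_1+\dots+X_t$. We write $P_\theta$ or $P_F$ for the law of an i.i.d. sequence from $F_\theta$ or $F$.

A trial of $E_1$ incurs the loss $\delta^+(\theta)$, and a trial of $E_2$ the loss $\delta^-(\theta)$. These are the positive and negative parts of a given function $\delta$. The choice $\delta=\mu-\mu_1$ corresponds to maximizing the expected sum of outcomes.

A *state* is a distribution $H$ on $\Theta$ for which $c_1=\int\delta^+dH$ and $c_2=\int\delta^-dH$ are positive and finite. Define

$$\rho=\frac{c_2}{c_1},\qquad dH^+=\frac{\delta^+dH}{c_1},\qquad dH^-=\frac{\delta^-dH}{c_2},\qquad P_\pm=\int P_\theta\,dH^\pm(\theta).$$

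Let $H^{(t)}$ be the posterior after $t$ further outcomes, and let $\mathbf E$ without a subscript denote expectation under $\int P_\theta\,dH$. For an event $A$ determined by $X_1,\dots,X_t$, Bayes' formula gives

$$\mathbf E[c_1(H^{(t)});A]=c_1P_+(A),\qquad \mathbf E[c_2(H^{(t)});A]=c_2P_-(A). \tag{2.1}$$

The risk of the best test based on $m$ outcomes is

$$\gamma_m=\min_{A\in\sigma(X_1,\dots,X_m)}\{c_1P_+(A^c)+c_2P_-(A)\}=\mathbf E\min_i c_i(H^{(m)}). \tag{2.2}$$

The following assumptions define the exponential family case. They are not used in Section 3, Theorem 4.1, or Section 5.

**Assumption 1:** *$f(x|\theta)=e^{\theta x-\psi(\theta)}f_0(x)$. The set $\Theta$ is an interval with lower end point $\underline\theta\ge-\infty$, on which $\psi''$ is continuous and positive. Moreover, $\mu_1=\mu(\theta_1)$ for an interior point $\theta_1$.*

**Assumption 2:** *$\delta(\theta)=\operatorname{sgn}(\theta-\theta_1)\,|\mu(\theta)-\mu_1|^\beta$ for some $\beta\ge1$.*

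**Assumption 3:** *The prior $H_0$ has a continuous positive density $h_0$ on $\Theta$, and $\int|\delta|\,dH_0<\infty$.*

After $k\ge1$ outcomes with average $y$, the posterior density is proportional to $e^{k\ell(\theta|y)}h_0(\theta)$, where

$$\ell(\theta|y)=(\theta-\theta_1)y-\psi(\theta)+\psi(\theta_1).$$

We denote this state by $(k,y)$. A bar, as in $\bar c_i$ or $\bar\gamma_m$, means that the posterior has not been normalized.

*Remark 2.1:* The main theorem of [5] concerns $\beta=1$ and requires $\psi''$ to be bounded away from zero and infinity. We drop this requirement, so Bernoulli outcomes with a beta prior and Poisson outcomes with a gamma prior are included.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 3. OPTIMALITY EQUATIONS: THE CRITICAL HORIZON

Let $v_n(H)$ be $nc_1$ minus the minimal Bayes risk over $n$ trials. Then $v_0=0$, and the optimality equations are

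$$v_n(H)=\max\{v_{n-1}(H),q_n(H)\},\qquad q_n(H)=c_1-c_2+\mathbf E\,v_{n-1}(H^{(1)}). \tag{3.1}$$

The two entries of the maximum correspond to $E_1$ and $E_2$. Define $n^*(H)=\inf\{n\ge1:q_n(H)\ge0\}$. The reduction to a stopping problem in the next proposition goes back to [3].

**PROPOSITION 3.1:**

(a) *$v_n=q_n^+$. Experiment $E_2$ is optimal if $n\ge n^*$, and only $E_1$ is optimal if $n<n^*$. Moreover, with $\tau$ ranging over stopping times,*
$$q_n=\max_{1\le\tau\le n}\{c_1\mathbf E_+\tau-c_2\mathbf E_-\tau\}. \tag{3.2}$$

(b) *$-c_2\le q_n\le nc_1$, and $|q_n|\le(|n-n^*|+1)c_1$.*

(c) *For $1\le m\le n$ and every stopping time $1\le\sigma\le\infty$,*
$$q_n\ge n\{c_1P_+(\sigma=\infty)-\gamma_m\}-c_2\mathbf E_-(\sigma\wedge m). \tag{3.3}$$

PROOF: By (3.1), $v_n$ is nondecreasing in $n$, and hence so is $q_n$. Thus $v_n=\max\{0,q_1,\dots,q_n\}=q_n^+$. Backward induction and (2.1) give (3.2), and (a) follows.

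The first bounds in (b) follow from (3.2). Replacing $\tau\le n+1$ by $\tau\wedge n$ shows that $q_{n+1}-q_n\le c_1$. Also $q_1\le c_1$. Hence $0\le q_{n^*}\le c_1$ when $n^*$ is finite, which gives the last bound.

For (c), let $A$ attain the minimum in (2.2). Take $\tau=n$ on $\{\sigma>m\}\cap A$, and $\tau=\sigma\wedge m$ elsewhere. Then $\mathbf E_+\tau\ge n\{P_+(\sigma=\infty)-P_+(A^c)\}$ and $\mathbf E_-\tau\le\mathbf E_-(\sigma\wedge m)+nP_-(A)$. ∎

**DEFINITIONS 3.1:** *For laws $F,G$ with positive densities $f,g$, let $Z_t=\prod_{i\le t}g(X_i)/f(X_i)$, and put*

$$D(F,G)=1-\int\sqrt{fg}\,d\nu,\qquad e_t=P_F(Z_t>1)+P_G(Z_t\le1),$$

$$L(F,G)=\exp\Big\{-\sum_{t\ge1}\frac{e_t}{t}\Big\},\qquad \tau_1=\inf\{t\ge1:Z_t\le1\}.$$

Here $\sqrt D$ is the Hellinger metric and $L$ is Lorden's number. The total variation distance between $F^{\otimes t}$ and $G^{\otimes t}$ is $1-e_t$. Its standard comparison with the Hellinger distance gives

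$$e_t\le(1-D)^t,\qquad 1-e_t\le\sqrt{2tD}. \tag{3.4}$$

Lemma A.1 in the Appendix shows that $D\le L\le17D$.

We use Sparre Andersen's identity [9, Sect. XII.7]. If $\Sigma_t$ is a random walk started at zero and $\tau=\inf\{t\ge1:\Sigma_t\le0\}$, then

$$\sum_{t\ge0}s^tP(\tau>t)=\exp\Big\{\sum_{t\ge1}\frac{s^t}{t}P(\Sigma_t>0)\Big\},\qquad 0\le s<1. \tag{3.5}$$

**PROPOSITION 3.2:**

(a) *Every stopping time $\tau\le n$ satisfies $\mathbf E_G\tau\le(nL(F,G)+17)\,\mathbf E_F\tau$.*

(b) *If $F\ne G$, then $P_G(\tau_1=\infty)=L(F,G)\,\mathbf E_F\tau_1>0$.*

PROOF: We may assume $F\ne G$. We construct sampling costs for which $\tau_1$ is optimal at every horizon. Put $w_0=1$, $V_0(x)=(x-1)^+$, and

$$w_i=\mathbf E_FV_{i-1}(Z_1),\qquad V_i(x)=\{\mathbf E_FV_{i-1}(xZ_1)-w_i\}^+.$$

The expression in braces is nondecreasing in $x$ and vanishes at $x=1$. Consider maximizing

$$\mathbf E_F\Big[Z_m\mathbf 1_{\{\tau>m\}}-\sum_{j=0}^m w_{m-j}\mathbf 1_{\{\tau>j\}}\Big]$$

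over stopping times $\tau\ge0$. By backward induction, the value at time $j$ is $V_{m-j}(Z_j)$. Continuing is optimal when $Z_j\ge1$, and stopping is optimal when $Z_j\le1$. Since $V_m(1)=0$,

$$P_G(\tau>m)\le\sum_{j=0}^m w_{m-j}P_F(\tau>j),\quad\text{with equality for }\tau=\tau_1. \tag{3.6}$$

Take generating functions in the equality, and apply (3.5) to $\log Z_t$ under both laws. This gives

$$\sum_{i\ge0}w_is^i=\frac1{1-s}\exp\Big\{-\sum_{t\ge1}\frac{s^te_t}{t}\Big\}. \tag{3.7}$$

Every $V_i$ vanishes on $[0,1]$. Since $\mathbf E_FZ_1=1$, the function $V_1$ is 1-Lipschitz, so $V_0-V_1$ is nondecreasing. By induction, every $V_i-V_{i+1}$ is nondecreasing, and hence nonnegative. As $w_1\le1$, the sequence $w_i$ is nonincreasing. Letting $s\uparrow1$ in (3.7), we find $w_i\downarrow L$ and

$$\sum_{i\ge0}(w_i-L)=L\sum_{t\ge1}e_t\le L/D\le17.$$

Summing (3.6) over $m<n$ now proves (a). By (3.4) and (3.5), $\mathbf E_F\tau_1<\infty$. Letting $m\to\infty$ in the equality (3.6) proves (b). ∎

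## 4. ASYMPTOTICS FOR LONG HORIZONS

We first bound $n^*$ from both sides in the general model. Theorems 4.2 and 4.3 then treat exponential families. The supporting estimates are Lemmata A.1–A.3 in the Appendix.

**THEOREM 4.1:** *There are absolute constants $C$ and $\eta_0>0$ with the following property. Let $H$ be a state, let $F\ne G$ have positive densities, and write $D=D(F,G)$ and $L=L(F,G)$. Suppose that $0<\eta\le\eta_0$ and that, for some integer $m$,*

(i) $\int D(F_\theta,G)\,dH^+(\theta)\le\eta D$;

(ii) $H^-\{\theta:D(F_\theta,F)>\eta D\}\le\eta/(mD)$;

(iii) $\gamma_m\le\eta c_1$;

(iv) $1\le mD\le\eta\rho$.

*Then*

$$(1-C\eta^{1/5})\frac{\rho}{L}\le n^*(H)\le(1+C\eta^{1/5})\frac{\rho}{L}. \tag{4.1}$$

Conditions (i) and (ii) say that $H^+$ and $H^-$ are concentrated near $G$ and $F$. Conditions (iii) and (iv) say that the better experiment can be identified in a small fraction of the horizon.

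PROOF: Let $\Theta_F=\{\theta:D(F_\theta,F)\le\eta D\}$. By (ii) and (iv), $H^-(\Theta_F)\ge1-\eta$ and $\rho\ge1/\eta$.

*Lower bound.* Fix $\theta'\in\Theta_F$. Lemma A.1(b), condition (i), and Jensen's inequality give

$$\int L(F_{\theta'},F_\theta)\,dH^+(\theta)\le(1+C\eta^{1/3})L.$$

Apply Proposition 3.2(a) to the pair $(F_{\theta'},F_\theta)$. Integrate in $\theta$ with respect to $H^+$, and then in $\theta'\in\Theta_F$ with respect to $H^-$. For every $\tau\le n$ we obtain

$$(1-\eta)\mathbf E_+\tau\le\{n(1+C\eta^{1/3})L+17\}\,\mathbf E_-\tau .$$

If $q_n\ge0$, then some $1\le\tau\le n$ has $\mathbf E_+\tau\ge\rho\,\mathbf E_-\tau$. Hence $n(1+C\eta^{1/3})L\ge(1-18\eta)\rho$, which proves the lower bound.

*Upper bound.* We construct a stopping time for use in (3.3). Put

$$\varepsilon=\eta^{1/5},\qquad M=\log(1/\eta),\qquad T=\lceil M/D\rceil,\qquad \xi=3\sqrt{M\eta}.$$

For small $\eta_0$ we have $TD\le2M$, $\xi\le1/4$, and $M\xi\le C\varepsilon^2$.

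Let $\tau_{j+1}=\inf\{t>\tau_j:Z_t\le Z_{\tau_j}\}$ be the successive ladder epochs. Put $p=P_G(\tau_1=\infty)$, $r=\lceil\varepsilon/p\rceil$, and $a=rp\ge\varepsilon$. Since $(r-1)p<\varepsilon$, the strong Markov property and Proposition 3.2(b) give

$$\mathbf E_F\tau_r=a/L,\qquad P_G(\tau_r=\infty)=1-(1-p)^r\ge a(1-\varepsilon). \tag{4.2}$$

To make this rule insensitive to small changes of $F$ and $G$, we use block tests in the manner of Le Cam [15]. Divide the outcomes into consecutive blocks of length $T$. A block scores $+1$ if its likelihood ratio exceeds one, and $-1$ otherwise. Let $J$ be the first $j\ge1$ at which the total score of $j$ blocks is nonpositive. If a block scores $+1$ with probability $u$, the gambler's ruin formulas give

$$P(J<\infty)\le2(1-u),\qquad \mathbf E(J-1)=\frac{u}{1-2u}\quad\text{if }u<\tfrac12.$$

Define $\sigma=\tau_r$ if $\tau_r\le T$, and $\sigma=TJ$ otherwise.

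By (3.4), for $\theta\in\Theta_F$ the laws of a block under $F_\theta$ and $F$ differ by at most $2\sqrt{M\eta}$ in total variation. Also $e_T\le\eta$, so $u\le\xi$. Since $\sigma\le(\tau_r\wedge T)+T(J-1)$, we get $\mathbf E_\theta\sigma\le a/L+3\xi T$. Together with (ii) and $L\le17D$, this yields

$$\mathbf E_-(\sigma\wedge m)\le\frac{a+102M\xi+17\eta}{L}\le\frac{a(1+C\varepsilon)}{L}.$$

By (i), (3.4), and Jensen's inequality, the $H^+$-average of the total variation distance between the block laws under $F_\theta$ and $G$ is also at most $2\sqrt{M\eta}$. Hence $P_+(J<\infty)\le2\xi$ and $P_+(\tau_r\le T)\le P_G(\tau_r<\infty)+\xi$. By (4.2),

$$P_+(\sigma=\infty)\ge a(1-\varepsilon)-3\xi\ge a(1-C\varepsilon).$$

For $n\ge m$, inequality (3.3) and condition (iii) now give

$$q_n\ge ac_1\{n(1-C\varepsilon)-(1+C\varepsilon)\rho/L\}.$$

Since $1\le m\le17\eta\rho/L$, neither the restriction $n\ge m$ nor rounding affects the upper bound in (4.1). ∎

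For the rest of this section, Assumptions 1–3 are in force. Let $Y=(\mu(\underline\theta+),\mu_1)$. For $y<\mu_1$, let $\hat\theta$ maximize $\ell(\cdot|y)$ on $\Theta$. It exists if $y\in Y$ or $\underline\theta\in\Theta$. Put

$$I(y)=\ell(\hat\theta|y),\qquad \Delta=\mu_1-y,\qquad d=\theta_1-\hat\theta,\qquad z=d\sqrt k,\qquad L(y)=L(F_{\hat\theta},F_{\theta_1}).$$

For $y\in Y$, $I(y)$ is the Kullback–Leibler number of $F_{\hat\theta}$ with respect to $F_{\theta_1}$, and we define

$$a_0(y)=\log\frac{\sqrt{2\pi}\;h_0(\hat\theta)\,\Delta^{2\beta+1}}{\Gamma(\beta+1)\,h_0(\theta_1)\,\psi''(\theta_1)^\beta\,\psi''(\hat\theta)^{1/2}\,L(y)},$$

$$\Phi_0(k,y)=kI(y)+(\beta+\tfrac12)\log k+a_0(y). \tag{4.3}$$

**THEOREM 4.2:**

(a) *Let $y_0<\mu_1$, with $y_0\in Y$ or $\underline\theta\in\Theta$. As $kI(y)\to\infty$, uniformly for $y_0\le y<\mu_1$,*
$$n^*(k,y)=\frac{\rho(k,y)}{L(y)}\Big\{1+O\big((kI(y))^{-1/10}\big)\Big\}.$$

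(b) *If $y_0\in Y$, then $\log n^*(k,y)=\Phi_0(k,y)+o(1)$ with the same uniformity.*

(c) *For $y_0\in Y$ and $\varepsilon>0$, there is an $M$ such that, whenever $k\ge1$, $n\ge Mk$, and $y\ge y_0$, it is optimal to use*
$$\begin{cases}E_1&\text{if }y<\mu_1\text{ and }\Phi_0(k,y)>\log n+\varepsilon,\\ E_2&\text{if }y\ge\mu_1\text{ or }\Phi_0(k,y)<\log n-\varepsilon.\end{cases}$$

PROOF: On $[y_0,\mu_1)$, the quantity $d$ is bounded, $\Delta\asymp d$, and $I\asymp d^2$. Thus $kI\asymp z^2\le Ck$. The identity

$$1-D(F_\theta,F_{\theta'})=\exp\Big\{\psi\Big(\frac{\theta+\theta'}2\Big)-\frac{\psi(\theta)+\psi(\theta')}2\Big\} \tag{4.4}$$

shows that $D(F_\theta,F_{\theta'})\asymp(\theta-\theta')^2$ on compact subsets of $\Theta$.

Apply Theorem 4.1 with $F=F_{\hat\theta}$, $G=F_{\theta_1}$, $\eta=1/z$, and $m=\lceil kz^4\rceil$. Then $D\asymp d^2$ and $mD\asymp z^6$. Lemma A.2 gives the following bounds for large $z$.

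- The integral in (i) is at most $C(k\Delta)^{-2}+Ce^{-ck}\le CDz^{-4}$.
- The set in (ii) lies in $\{\sqrt k\,|\theta-\hat\theta|>c\sqrt z\}$, so its mass is at most $Cze^{-cz}$.
- $\gamma_m/c_1\le C\{(k\Delta)^2/m\}^{(\beta+1)/2}\le Cz^{-2}$.
- $\rho\ge ce^{cz^2}$.

Thus (i)–(iv) hold for large $z$, which proves (a). Part (b) follows from (A.1) and (A.2).

For (c), choose $z_0$ so that the error in (b) is below $\varepsilon$ when $z>z_0$. This settles those states. If $y\le\mu_1$ and $z\le z_0$, Lemma A.2(c),(d) give $\rho\le C$ and $\gamma_m\le c_1/2$ for some $m\le Ck$. Then (3.3) with $\sigma=\infty$ gives $n^*\le Ck$. For such states with $y<\mu_1$, we also have $e^{\Phi_0}\asymp kz^{2\beta-1}\le Ck$, because $L(y)\asymp d^2$. So for large $M$, both the stated rule and the optimal policy use $E_2$.

Finally, $\delta(\theta)e^{k\ell(\theta|y)}$ is nondecreasing in $y$ for every $\theta$. By (3.2), $n^*(k,y)$ is therefore nonincreasing in $y$, which covers $y>\mu_1$. ∎

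*Remark 4.1:*

(a) For $\beta=1$ and fixed $y\in Y$, the approximation $e^{kI(y)}$ of [5] underestimates $n^*$ by a factor of order $k^{3/2}$. If $k\sim n^b$ with $0<b<1$, the boundary lies at $kI\sim(1-b)\log n$, in agreement with the rules of [12].

(b) Take $N(\theta,1)$ outcomes and $\beta=1$. Then $L(y)\sim\Delta^2/2$ as $\Delta\to0$ (see [20]). If also $z\to\infty$, we get $n^*\sim\sqrt{8\pi}\,kz\,e^{z^2/2}$. The normal tail probability at the boundary is then asymptotic to $2k/n$, as in the continuous-time analysis of [7].

We turn to the terms after $a_0$. For $y\in Y$, put

$$\kappa=y+\frac{I(y)}{d}=\frac{\psi(\theta_1)-\psi(\hat\theta)}{\theta_1-\hat\theta}\in(y,\mu_1).$$

For the pair $(F_{\hat\theta},F_{\theta_1})$ we have $\tau_1=\inf\{t\ge1:S_t\le\kappa t\}$. By (3.5),

$$U(\theta):=\mathbf E_\theta\tau_1=\exp\sum_{t\ge1}\frac{P_\theta(S_t>\kappa t)}t,\qquad W(\theta):=P_\theta(\tau_1=\infty)=\exp\Big\{-\sum_{t\ge1}\frac{P_\theta(S_t\le\kappa t)}t\Big\}.$$

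Define $\theta'$ by $\mu(\theta')=(y+\kappa)/2$, and set

$$\tilde n(k,y)=\rho(k,y)\,\frac{\int_{\theta\le\theta'}U\,dH^-}{\int W\,dH^+}.$$

From now on $T=\lceil\log^2k\rceil$, and estimates are uniform for $y$ in a compact interval $Y_0\subset Y$ as $k\to\infty$. A quantity is *negligible*, written $O(k^{-\infty})$, if it is $O(k^{-r})$ for every $r$.

**THEOREM 4.3:** *Suppose that $h_0$ is infinitely differentiable in the interior of $\Theta$.*

(a) *Let $\nu$ be Lebesgue measure and $f_0\in C^\infty(\mathbb R)$. Suppose that $\int e^{\theta x}|f_0^{(j)}(x)|\,dx<\infty$ for all $j$ and all interior $\theta$, as in the normal case. Then there are $a_1,a_2,\ldots\in C^\infty(Y)$ such that, for every $r\ge0$,*

$$\log n^*(k,y)=kI(y)+(\beta+\tfrac12)\log k+\sum_{j=0}^r\frac{a_j(y)}{k^j}+O(k^{-r-1}). \tag{4.5}$$

*Moreover, $n^*=\tilde n\,\{1+O(k^{-3/2})\}$.*

(b) *Let the outcomes be integer valued. Then $n^*=\tilde n\,\{1+O(k^{-\infty})\}$, uniformly over those $y\in Y_0$ for which*

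$$\operatorname{dist}(t\kappa,\mathbb Z)\ge k^{-1/20},\qquad 1\le t\le T. \tag{4.6}$$

The proof uses the following proposition. An approximate boundary produces wrong decisions only near the true boundary, where such decisions are both rare and cheap.

**PROPOSITION 4.1:** *Let $\alpha>0$, and let $b_1,\dots,b_T$ depend on $(k,y)$ and satisfy $|b_t-\kappa t|\le1$. Suppose that, for $1\le t\le T$ and $|s|\le T^2$,*

$$\log n^*\Big(k+t,\frac{ky+s}{k+t}\Big)-\log n^*(k,y)=-\lambda\,(s-b_t)+O(k^{-\alpha}), \tag{4.7}$$

*where $\lambda=\lambda(k,y,t,s)\in[d/2,2d]$. Let $\sigma$ be the first $t\in\{1,\dots,T\}$ with $S_t\le b_t$, and $\sigma=\infty$ if there is none. Then, for some $C$,*

$$n^*(k,y)\,P_+(\sigma>T)=\rho\,\mathbf E_-(\sigma\wedge T)\,\{1+O(k^{-\alpha}\omega)+O(k^{-\infty})\}, \tag{4.8}$$

*where $\omega=\sum_{t=1}^TP_+(|S_t-b_t|\le Ck^{-\alpha})$.*

PROOF: Put $n=n^*(k,y)$. By Theorem 4.2, $nc_1\asymp c_2$ and $n\ge e^{ck}$. By Lemma A.2(b), $H^+$ and $H^-$ have mass $O(e^{-ck})$ outside neighborhoods of fixed radius of $\theta_1$ and $\hat\theta$, respectively. Chernoff's inequality then shows that $P_\pm(|S_t|>T^2)$ is negligible for $t\le T$. It also gives, for all $t$,

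$$\sup_{\theta\ge\theta_1}P_\theta(S_t\le\kappa t)+\sup_{\theta\le\theta'}P_\theta(S_t>\kappa t-1)\le Ce^{-ct}. \tag{4.9}$$

Let $Q_t=q_{n-t}(H^{(t)})$ and $R_t=Q_t^-\mathbf 1_{\{\sigma>t\}}+Q_t^+\mathbf 1_{\{\sigma=t\}}$. Then $Q_t^+\mathbf 1_{\{\sigma\ge t\}}=Q_t\mathbf 1_{\{\sigma>t\}}+R_t$. Iterating (3.1) and using (2.1), we obtain

$$q_n=c_1\mathbf E_+(\sigma\wedge T)-c_2\mathbf E_-(\sigma\wedge T)+\mathbf E[Q_T;\sigma>T]+\sum_{t=1}^T\mathbf ER_t. \tag{4.10}$$

The left side and the first term on the right are $O(Tc_1)=c_2\,O(k^{-\infty})$.

Next, $\mathbf E[Q_T;\sigma>T]\le nc_1P_+(\sigma>T)$. For a lower bound, apply (3.3) at $H^{(T)}$ with $m=\lceil e^{\sqrt k}\rceil$ and

$$\sigma'=\inf\{j\ge1:S_{T+j}\le\kappa(T+j)\}.$$

Since $\mathbf E\gamma_m(H^{(T)})=\gamma_{m+T}\le\gamma_m$, this gives

$$\mathbf E[Q_T;\sigma>T]\ge(n-T)\{c_1P_+(\sigma>T)-c_1P_+(\sigma'<\infty)-\gamma_m\}-c_2\mathbf E_-[\sigma'\wedge m;\sigma>T].$$

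By (4.9), $P_+(\sigma'<\infty)\le Ce^{-cT}$, and the last expectation is at most $Ce^{-cT}+Cme^{-ck}$. By Lemma A.2, $\gamma_m/c_1$ is negligible. Therefore

$$\mathbf E[Q_T;\sigma>T]=nc_1P_+(\sigma>T)+c_2\,O(k^{-\infty}).$$

It remains to bound $\mathbf ER_t$. Since $|Q_t|\le nc_1(H^{(t)})+c_2(H^{(t)})$, the event $|S_t|>T^2$ contributes $c_2\,O(k^{-\infty})$. On its complement, $R_t>0$ requires either

$$S_t>b_t\ \text{ and }\ n^*(H^{(t)})>n-t,\qquad\text{or}\qquad S_t\le b_t\ \text{ and }\ n^*(H^{(t)})\le n-t.$$

In both cases (4.7) forces $|S_t-b_t|\le Ck^{-\alpha}$, and then $|n^*(H^{(t)})-n|\le Cnk^{-\alpha}$. Proposition 3.1(b) gives $R_t\le Cnk^{-\alpha}c_1(H^{(t)})$. By (2.1),

$$\sum_{t=1}^T\mathbf ER_t\le c_2\{Ck^{-\alpha}\omega+O(k^{-\infty})\}.$$

Substitution in (4.10) proves (4.8), since $\mathbf E_-(\sigma\wedge T)\ge1$. ∎

PROOF OF THEOREM 4.3: We use the standard expansions of Laplace and Watson [8, Chap. II]. For smooth $g(\theta,y)$ and small $\epsilon>0$, there are asymptotic series

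$$\int_{|\theta-\hat\theta|\le\epsilon}g\,e^{k\ell}\,d\theta\sim\frac{e^{kI}}{\sqrt k}\sum_{j\ge0}\frac{A_j^-(y)}{k^j},\qquad \int_{\theta_1}^{\theta_1+\epsilon}(\theta-\theta_1)^\beta g\,e^{k\ell}\,d\theta\sim\frac1{k^{\beta+1}}\sum_{j\ge0}\frac{A_j^+(y)}{k^j}. \tag{4.11}$$

They hold uniformly on $Y_0$, with smooth coefficients. Both $\delta^-$ near $\hat\theta$ and $\delta^+/(\theta-\theta_1)^\beta$ to the right of $\theta_1$ are smooth. Thus (4.11) and Theorem 4.2(a) give

$$\log n^*=\Phi_0+O(k^{-1/10}). \tag{4.12}$$

(a) Say that *accuracy $\alpha$ holds* if $\log n^*=\Phi+O(k^{-\alpha})$ locally uniformly on $Y$, where

$$\Phi(k,y)=k\,\phi(1/k,y)+(\beta+\tfrac12)\log k,\qquad \phi(\varepsilon,y)=I(y)+\sum_{0\le j<\alpha}a_j(y)\varepsilon^{j+1},$$

with smooth $a_j$. By Lemma A.3, $L(y)=W(\theta_1)/U(\hat\theta)$ is smooth. So accuracy $1/10$ holds by (4.12). We show that accuracy $\alpha$ implies accuracy $3\alpha/2$.

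We seek $b_t=tB$ such that $\Phi(k+t,(ky+b_t)/(k+t))=\Phi(k,y)$. With $\varepsilon=1/k$ and $u=t/k$, this equation reads

$$\frac1u\Big\{(1+u)\,\phi\Big(\frac{\varepsilon}{1+u},\frac{y+uB}{1+u}\Big)-\phi(\varepsilon,y)+\varepsilon(\beta+\tfrac12)\log(1+u)\Big\}=0.$$

The expression in braces vanishes at $u=0$, so the left side extends smoothly there. Since $I'(y)=-d$, its value at $\varepsilon=u=0$ is $d\cdot(\kappa-B)$. The implicit function theorem gives a smooth solution $B(y,\varepsilon,u)$ near $Y_0\times\{(0,0)\}$ with $B(y,0,0)=\kappa$. In particular, $b_t=\kappa t+O(T^2/k)$.

For $|s|\le T^2$, the derivative in $s$ of $\Phi(k+t,(ky+s)/(k+t))$ is $-d+o(1)$. Hence (4.7) holds by the mean value theorem. The densities $f(\cdot|\theta)$ are uniformly bounded for $\theta$ near $\theta_1$, because their $x$-derivatives are bounded in $L^1$. The same bound holds for the density of $S_t$, so $\omega=O(Tk^{-\alpha})$. By (4.8),

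$$n^*=\frac{\int\delta^-h_0\,\mathbf E_\theta(\sigma\wedge T)\,e^{k\ell}\,d\theta}{\int\delta^+h_0\,P_\theta(\sigma>T)\,e^{k\ell}\,d\theta}\,\{1+O(k^{-3\alpha/2})\}.$$

Restrict the integrals to small neighborhoods of $\hat\theta$ and $\theta_1$, at negligible relative cost. Insert the expansions of Lemma A.3, and apply (4.11) to each term. The leading coefficients are positive, so taking logarithms gives accuracy $3\alpha/2$. Coefficients of an asymptotic expansion are unique. They therefore agree with those already found and do not depend on $Y_0$. Iteration proves (4.5).

For the remaining assertions, take $b_t=\kappa t$. For $t\le T$ and $|s|\le T^2$, Taylor's formula gives

$$(k+t)\,I\Big(\frac{ky+s}{k+t}\Big)-kI(y)=-d\cdot(s-\kappa t)+O(T^4/k). \tag{4.13}$$

By (4.9) and the concentration of $H^-$,

$$\rho\,\mathbf E_-(\sigma\wedge T)/P_+(\sigma>T)=\tilde n\,\{1+O(k^{-\infty})\}.$$

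In case (a), (4.5) with $r=0$ and (4.13) give (4.7) with $\alpha=4/5$. The error in (4.8) is then $O(Tk^{-8/5})=O(k^{-3/2})$.

(b) By Lemma A.1(b) and (4.4), $a_0$ is locally Hölder continuous of order $2/3$. Thus (4.12) and (4.13) give (4.7) with $b_t=\kappa t$ and $\alpha=1/10$. Under (4.6), $\omega=0$ for large $k$, and (4.8) proves the claim. ∎

*Remark 4.2:*

(a) For $y\in Y_0$, the boundary has $k\asymp\log n$. So (4.5) determines the optimal action outside a band of width $O((\log n)^{-r-1})$ in $kI(y)$, for any $r$. The corresponding band in [5] has width $o(\log n)$.

(b) The proof computes the coefficients recursively, and $a_1$ can be read from $\tilde n$. Put $g_-=\delta^-h_0U$ and $g_+=\delta^+h_0W/(\theta-\theta_1)^\beta$. Then

$$a_1=\Big[\frac{g_-''}{2g_-\psi''}-\frac{g_-'\psi'''}{2g_-\psi''^2}-\frac{\psi''''}{8\psi''^2}+\frac{5\psi'''^2}{24\psi''^3}\Big]_{\theta=\hat\theta}-\frac{\beta+1}{\Delta}\Big[\frac{g_+'}{g_+}-\frac{(\beta+2)\psi''}{2\Delta}\Big]_{\theta=\theta_1+}.$$

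(c) We have $\kappa'(y)=I/(d^2\psi''(\hat\theta))>0$. Hence (4.6) fails only on $O(T^2)$ intervals of total length $O(Tk^{-1/20})$. These contain a vanishing fraction of the points of $Y_0\cap k^{-1}\mathbb Z$.

## 5. GENERALIZATION OF THE MODEL AND THE PRIOR

We now replace Assumptions 1–3 by conditions that allow infinite-dimensional parameters, discontinuous losses, and priors without densities.

**Assumption 4:** *$\Theta$ is a compact metric space, and $f(x|\theta)$ is continuous in $\theta$ for every $x$. The laws $F_\theta$ are distinct and have uniformly bounded variances.*

**Assumption 5:** *$\delta$ is bounded and measurable, and $\delta(\theta)(\mu(\theta)-\mu_1)\ge0$. For some $0<b\le2$, $|\delta(\theta)|\le C|\mu(\theta)-\mu_1|^b$.*

Let $H_0$ be any prior for which both measures $\delta^\pm dH_0$ are nonzero, and let $\Theta^\pm$ be their supports. Given past outcomes $x_1,\dots,x_k$, let $H_k$ be the posterior. Fix $\theta_0\in\Theta$, and put

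$$\ell_k(\theta)=\frac1k\sum_{i\le k}\log\frac{f(x_i|\theta)}{f(x_i|\theta_0)}.$$

**THEOREM 5.1:** *Under Assumptions 4 and 5, suppose that $\ell_k\to\ell$ uniformly. Suppose also that $\ell$ has unique maximizers $\theta^+$ on $\Theta^+$ and $\theta^-$ on $\Theta^-$, and that $K=\ell(\theta^-)-\ell(\theta^+)>0$. Then*

$$n^*(H_k)\sim\frac{c_2(H_k)}{c_1(H_k)\,L(F_{\theta^-},F_{\theta^+})},\qquad \frac1k\log n^*(H_k)\to K.$$

PROOF: The function $\ell$ is continuous, and every neighborhood of $\theta^\pm$ has positive $\delta^\pm dH_0$-measure. With bars referring to $e^{k\ell_k}dH_0$, it follows that

$$\bar c_1=e^{k\ell(\theta^+)+o(k)},\qquad \bar c_2=e^{k\ell(\theta^-)+o(k)}. \tag{5.1}$$

By compactness and uniqueness, $H_k^\pm$ has exponentially small mass outside any neighborhood of $\theta^\pm$. By Scheffé's lemma, $\theta\mapsto F_\theta$ is continuous in total variation, and hence in the Hellinger metric.

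Fix $\eta\le\eta_0$, and take $F=F_{\theta^-}$ and $G=F_{\theta^+}$ in Theorem 4.1. Condition (i) holds for large $k$. The mass in (ii) is eventually at most $e^{-ak}$ for some $0<a<K$. With $m=\lceil e^{ak/2}\rceil$, conditions (ii) and (iv) hold for large $k$.

For (iii), put $\varepsilon=ab/8$ and $\Theta'=\{\theta:\ell(\theta)\ge\ell(\theta^+)+\varepsilon\}$. This set is compact and disjoint from $\Theta^+$. By compactness of $\Theta^+\times\Theta'$, there are finitely many sets $A_j$ and an $s>0$ such that

$$\max_j|F_\theta(A_j)-F_{\theta'}(A_j)|>2s\qquad\text{for all }\theta\in\Theta^+,\ \theta'\in\Theta'.$$

Let $A'$ be the event that, for some $\theta\in\Theta^+$, the frequency of every $A_j$ among $X_1,\dots,X_m$ is within $s$ of $F_\theta(A_j)$. By Hoeffding's inequality, $P_\theta(A')\ge1-Ce^{-cm}$ on $\Theta^+$, and $P_\theta(A')\le Ce^{-cm}$ on $\Theta'$.

By Chebyshev's inequality, the test $\{S_m>m\mu_1\}$ errs at $\theta$ with probability at most

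$$\min\Big\{1,\frac{C}{m(\mu(\theta)-\mu_1)^2}\Big\}\le\frac{C\,m^{-b/2}}{|\mu(\theta)-\mu_1|^b}.$$

Use $A=A'\cap\{S_m>m\mu_1\}$ in (2.2), and apply the last bound outside $\Theta'$. Assumption 5 gives

$$\bar\gamma_m\le Ce^{-cm+Ck}+Cm^{-b/2}e^{k(\ell(\theta^+)+\varepsilon)+o(k)}.$$

Since $m^{-b/2}\le e^{-2\varepsilon k}$, (5.1) shows that $\gamma_m/c_1\to0$. Thus (4.1) holds for large $k$. As $\eta$ is arbitrary, the first assertion follows, and (5.1) gives the second. ∎

*Remark 5.1:*

(a) Suppose that the $x_i$ are i.i.d. from any law under which $\sup_\theta|\log(f(x|\theta)/f(x|\theta_0))|$ is integrable. Then $\ell_k$ converges uniformly almost surely, by the uniform law of large numbers [10]. The law need not belong to the model.

(b) For exponential families on a compact interval, Assumption 5 covers the losses with an indifference region in [5, Sect. 5]. Theorem 5.1 therefore also sharpens [5, Thm. 5.2] in that case.

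(c) For a nonparametric example, let $\Theta$ consist of the densities $g$ on $[0,1]$ with $1/4\le g\le4$ and Lipschitz constant at most $4$, in the uniform metric. Take $\delta=\mu-\mu_1$ with $\mu_1<\max_\Theta\mu$, and any prior with full support. Let the data come from $g_0\in\Theta$ with $\mu(g_0)<\mu_1$. Up to a constant, $\ell(g)=\int g_0\log g$, which is strictly concave. The set $\Theta^+=\{\mu\ge\mu_1\}$ is convex. So the theorem applies almost surely, with $\theta^-=g_0$ and

$$K=\min\Big\{\int g_0\log\frac{g_0}{g}:\ g\in\Theta,\ \mu(g)\ge\mu_1\Big\}.$$

This is the information number in the frequentist regret bound of [4].

## 6. CONCLUSIONS AND FURTHER WORK

The results give a simple reading of the Bayes policy. The quantity $nc_1$ is the expected loss from abandoning $E_2$ now. The quantity $c_2/L$ is asymptotically the least sampling cost per unit probability of keeping $E_2$ when it is the better experiment. The policy stops when the first is smaller than the second. This description holds well beyond exponential families, and in smooth exponential families it can be corrected to any order.

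Several cases remain open here. Theorem 4.2(c) does not describe the end of the horizon, where $n=O(k)$. Theorem 4.3 is not uniform as $y\uparrow\mu_1$, and at lattice states that violate (4.6) we have only (4.12). We do not claim that the exponent $1/5$ in Theorem 4.1 is best possible. Undominated models, such as those arising from Dirichlet process priors, would need a further argument.

## APPENDIX

The first lemma compares Lorden's number with the Hellinger distance.

**LEMMA A.1:** *Let $F\ne G$, $D=D(F,G)$, and $L=L(F,G)$.*

(a) $D\le L\le17D$.

(b) *If $D(F,F')+D(G,G')=uD$, then $|L(F',G')/L-1|\le C(u^{1/3}+u)$, with $C$ absolute.*

PROOF: By (3.4), $\sum_te_t/t\le\log(1/D)$. Also

$$\sum_t\frac{e_t}t\ge\sum_{t\le1/D}\frac{1-\sqrt{2tD}}{t}\ge\log(1/D)-2\sqrt2.$$

Since $e^{2\sqrt2}<17$, (a) follows.

The triangle inequality gives $D(F',G')\le3(1+u)D$. Together with (a), this proves (b) for $u>1/8$. If $u\le1/8$, the triangle inequality gives $D(F',G')\ge D/4$. Let $e_t'$ correspond to $(F',G')$. By (3.4), $|e_t-e_t'|\le e^{-tD/4}$. By (3.4) and the triangle inequality for total variation, $|e_t-e_t'|\le2\sqrt{tuD}$. A weighted geometric mean of these two bounds yields

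$$\Big|\log\frac{L(F',G')}{L}\Big|\le Cu^{1/3}\sum_{t\ge1}\frac{(tD)^{1/3}e^{-tD/12}}{t}\le Cu^{1/3}\int_0^\infty s^{-2/3}e^{-s/12}\,ds.\qquad∎$$

The next lemma makes the Laplace approximations of [5, Lemma A.6] uniform. Let $y_0$ be as in Theorem 4.2(a). Let $\Theta_0\subset\Theta$ be a compact interval that is a neighborhood of $[\hat\theta(y_0),\theta_1]$ relative to $\Theta$.

**LEMMA A.2:** *Under Assumptions 1–3, statements (a) and (b) hold uniformly for $y_0\le y<\mu_1$ as $z\to\infty$. Statements (c) and (d) hold uniformly for $k\ge1$ and $y_0\le y\le\mu_1$.*

(a) *We have $\rho\ge ce^{kI}$ and*
$$\bar c_1\sim\Gamma(\beta+1)\,h_0(\theta_1)\,\psi''(\theta_1)^\beta\,(k\Delta)^{-\beta-1}. \tag{A.1}$$
*If $y_0\in Y$, then also*
$$\bar c_2\sim\Delta^\beta h_0(\hat\theta)\,e^{kI}\sqrt{2\pi/(k\psi''(\hat\theta))}. \tag{A.2}$$

(b) *$H^\pm(\Theta\setminus\Theta_0)\le Ce^{-ck}$. On $\Theta_0$, the density of $s=k\Delta(\theta-\theta_1)$ under $H^+$ is at most $Cs^\beta e^{-s}$. On $\Theta_0$, the density of $s=\sqrt k(\theta-\hat\theta)$ under $H^-$ is at most $Cze^{-cs^2}$.*

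(c) *There is a $C_0$ such that $\bar\gamma_m\le Cm^{-(\beta+1)/2}$ whenever $m\ge(k\Delta)^2+C_0k$.*

(d) *If $z\le z_0$, then $\bar c_1\ge ck^{-(\beta+1)/2}$ and $\bar c_2\le Ck^{-(\beta+1)/2}$, with constants depending on $z_0$.*

PROOF: On $\Theta_0$, both $\psi''$ and $h_0$ lie between positive constants, and $|\delta(\theta)|\asymp|\theta-\theta_1|^\beta$. For arguments in $\Theta_0$, Taylor's formula gives

$$-\Delta u-Cu^2\le\ell(\theta_1+u|y)\le-\Delta u-cu^2,\qquad \ell(\hat\theta+u|y)\le I-cu^2. \tag{A.3}$$

By concavity, $\ell\le-c$ to the right of $\Theta_0$, and $\ell\le I-c$ to its left. As $\delta$ is $H_0$-integrable, the complement of $\Theta_0$ contributes at most $Ce^{-ck}$ to $\bar c_1$ and at most $Ce^{kI-ck}$ to $\bar c_2$.

In $\bar c_1$, substitute $\theta=\theta_1+s/(k\Delta)$. Both $k\Delta$ and $k\Delta^2$ tend to infinity. After removal of the factor $(k\Delta)^{-\beta-1}$, the integrand is at most $Cs^\beta e^{-s}$ and tends to $h_0(\theta_1)\psi''(\theta_1)^\beta s^\beta e^{-s}$. This proves (A.1) and the claims about $H^+$.

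On $[\hat\theta,\hat\theta+1/(kd)]$ we have $\delta^-\ge cd^\beta$ and $|\partial\ell/\partial\theta|\le\Delta\le Cd$. Hence

$$\bar c_2\ge c\,d^\beta e^{kI}/(z\sqrt k),$$

and so $\rho\ge cz^{2\beta}e^{kI}$. Now substitute $\theta=\hat\theta+s/\sqrt k$ in $\bar c_2$. By (A.3), the integrand is at most $Cd^\beta k^{-1/2}e^{kI}(1+|s|)^\beta e^{-cs^2}$. This proves the claims about $H^-$. If $y_0\in Y$, the range of $s$ expands to the whole line, and $\delta^-/\Delta^\beta\to1$ for each $s$. Dominated convergence, along subsequences on which $\hat\theta$ converges, gives (A.2).

For (c), use the test $\{S_m>m\mu_1\}$. By Chernoff's inequality, its error probability at $\theta$ is at most $e^{m\ell(\theta|\mu_1)}$. Therefore

$$\bar\gamma_m\le C\int_{\mathbb R}|u|^\beta e^{k\Delta|u|-cmu^2}\,du+Ce^{kI-cm}.$$

Since $I$ is bounded, the substitution $u=s/\sqrt m$ proves (c).

For (d), note that $d\le z_0/\sqrt k$ and $kI\le C$. The lower bound follows from (A.3) by integrating over $0\le\theta-\theta_1\le c/\sqrt k$. The upper bound follows from $\bar c_2\le C\int(d+|u|)^\beta e^{-cku^2}du+Ce^{-ck}$. ∎

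The last lemma expands the operating characteristics of a slightly curved boundary.

**LEMMA A.3:** *Assume the conditions of Theorem 4.3(a). Let $B(y,\varepsilon,u)$ be smooth near $Y_0\times\{(0,0)\}$, with $B(y,0,0)=\kappa$. Define $\sigma$ as in Proposition 4.1 with $b_t=tB(y,1/k,t/k)$. Then, for some $\epsilon_0>0$, the quantities*

$$\mathbf E_\theta(\sigma\wedge T)\quad(|\theta-\hat\theta|\le\epsilon_0),\qquad P_\theta(\sigma>T)\quad(|\theta-\theta_1|\le\epsilon_0)$$

*have uniform asymptotic expansions in powers of $1/k$ to every order. The coefficients are smooth in $(\theta,y)$, and the leading ones are $U(\theta)$ and $W(\theta)$, respectively.*

PROOF: Treat $\varepsilon=1/k$ as a real variable. The increments of the boundary are

$$\chi_i=iB(y,\varepsilon,i\varepsilon)-(i-1)B(y,\varepsilon,(i-1)\varepsilon).$$

For $i\le t$ and $|\varepsilon|t\le\epsilon_0$, we have $|\chi_i-\kappa|\le C\epsilon_0$. Each derivative of $\chi_i$ of order $j$ in $(y,\varepsilon)$ is $O(t^{j+1})$. Define

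$$p_t(\theta,y,\varepsilon)=\int_{A_t}\prod_{i=1}^tf(x_i+\chi_i|\theta)\,dx,\qquad A_t=\{x_1+\dots+x_i>0\text{ for all }i\le t\}.$$

For $\varepsilon=1/k$ and $t\le T$, this equals $P_\theta(\sigma>t)$. The domain $A_t$ does not depend on the parameters.

By the assumption on $f_0$, the map $(\chi,\theta)\mapsto f(\cdot+\chi|\theta)$ is smooth into $L^1(e^{\lambda x}dx)$ whenever $\theta$ and $\theta+\lambda$ are interior points of $\Theta$. Its norm is $\exp\{\psi(\theta+\lambda)-\psi(\theta)-\lambda\chi\}$. For $\lambda=d/2$, $\theta=\hat\theta$, and $\chi=\kappa$, this equals $1-D(F_{\hat\theta},F_{\theta_1})$ by (4.4). So for small $\epsilon_0$, every factor in $p_t$ has norm at most some $\varrho<1$, uniformly on $Y_0$.

A derivative of order $j$ of the product is a sum of at most $t^j$ terms, each with at least $t-j$ undifferentiated factors. Since $\mathbf 1_{A_t}\le e^{\lambda(x_1+\dots+x_t)}$, every derivative of $p_t$ of order $j$ in $(\theta,y,\varepsilon)$ is bounded by $C_jt^{C_j}\varrho^t$. Taylor's formula in $\varepsilon$ gives, for every $r$,

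$$p_t=\sum_{i<r}p_{t,i}(\theta,y)\,\varepsilon^i+O(|\varepsilon|^rt^{C_r}\varrho^t).$$

Sum this in $\mathbf E_\theta(\sigma\wedge T)=1+\sum_{1\le t<T}p_t$. Each series $\sum_tp_{t,i}$ converges uniformly with all its derivatives, and its tail from $T$ onward is negligible. This is the first expansion. Its leading term is $U$, because $\chi_i=\kappa$ at $\varepsilon=0$.

For the second expansion, write $P_\theta(\sigma>T)=1-\sum_{t\le T}P_\theta(\sigma=t)$. Each term is an integral of the same product over a fixed domain contained in $\{x_1+\dots+x_t\le0\}$. Take $\lambda=-d/2$. At $\theta=\theta_1$ and $\chi=\kappa$, the norm is again $1-D(F_{\hat\theta},F_{\theta_1})$. The same bounds therefore apply, and the leading term is $W$. ∎
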